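\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\sW}{\mathsf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Threshold for Training Fixed Point Attractors\\ in Random tanh Networks with Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite sets of outputs a large Gaussian recurrent network with one feedback loop can be trained to hold as robust fixed point attractors, whatever the learning rule. For $\tanh$ units the answer is set by a critical amplitude, at which the mean field fixed point of the open loop network loses stability. If $M$ targets of distinct magnitudes lie above it, adding $M^2$ linear constraints to the least squares problem makes all of them exponentially stable. The rates and basins do not shrink as the number of neurons $N$ grows. The same rule stabilizes any finite set of nonzero targets in threshold-linear networks with positive threshold and gain below $\sqrt2$, where plain least squares is predicted to fail even for one target. Other readouts prescribe the local response, including its resonances, independently at each target. Below the critical amplitude, for every readout, every fixed point of the $\tanh$ network is unstable or amplifies some perturbation by a factor exponential in $N$. The results hold with probability tending to one as $N\to\infty$ with the targets fixed. The critical amplitude itself is not treated.
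\end{abstract}
\maketitle

\noindent A random recurrent network can be given several memory states by training a linear readout and feeding it back \cite{Jaeger,Sussillo}. Rivkind and Barak \cite{RB} analyzed the least squares readout by mean field theory and showed that it can fail. A single target is unstable for threshold-linear units, and several targets can lose stability even for $\tanh$ units. They argued that fading memory of the open loop network is necessary for success, and noted that other readouts can improve stability. Later work examined particular families of readouts \cite{MO19,Schuessler} and the course of learning \cite{Vaidya}. For periodic targets, several algorithms were found to share a boundary of success \cite{Qian}. These studies leave open which sets of fixed points can be stored by \emph{some} readout, and how to find that readout.

\noindent In this Letter we answer both questions for large Gaussian $\tanh$ networks and a fixed number of targets, away from the critical case. We give an explicit least squares rule that stores all targets whose open loop spectral radius is below one. Its guarantee concerns the finite nonlinear network and holds for all time. The rule also works for threshold-linear units. We then show that the response near each target can be chosen freely, so the order of the local dynamics need not equal the number of targets. Finally, for $\tanh$ units we prove that no readout stores a target robustly when the spectral radius exceeds one.

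\paragraph*{Model and Training Rule}

The network is
\begin{equation}
\dot x=-x+W\phi(x)+wz,\qquad z=w_{out}^T\phi(x),\label{eq:net}
\end{equation}
with independent weights $W_{ij}\sim\mathcal N(0,g^2/N)$ and $w_i\sim\mathcal N(0,1)$, where $g>0$. The nonlinearity is either $\tanh x$ or the threshold-linear function $\max(0,x-\theta)$ with $\theta>0$. We write
\[
\ip ab=N^{-1}a^Tb,\quad \|a\|^2=\ip aa,\quad w_{out}=v/N,\quad J=W+wv^T/N .
\]
Matrices carry the operator norm. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. We use throughout that $\|W\|\le3g$ and $\|w\|\le2$ w.h.p.

Replacing $z$ by a constant $A$ opens the loop. The fixed points then solve
\begin{equation}
\bar x=W\phi(\bar x)+Aw.\label{eq:fp}
\end{equation}
Put $\bar r=\phi(\bar x)$ and $R'=\operatorname{diag}\phi'(\bar x)$. If $\ip v{\bar r}=A$, then $\bar x$ is a fixed point of \eqref{eq:net} with Jacobian $JR'-I$. For threshold-linear units we set $\phi'(\theta)=0$. When $A\ne0$, almost surely no coordinate of $\bar x$ equals $\theta$, since on each linear piece $\bar x$ is a nondegenerate Gaussian function of $w$.

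Let $Y$ be standard normal. Following the criterion of \cite{RB}, call $A\neq0$ \emph{subcritical} if some $q$ satisfies
\begin{equation}
q=A^2+g^2\E\phi(\sqrt qY)^2,\qquad \rho^2:=g^2\E\phi'(\sqrt qY)^2<1.\label{eq:sub}
\end{equation}
For threshold-linear units with $g<\sqrt2$, every $A\ne0$ is subcritical, because $\E\phi^2\le q/2$ and $\E\phi'^2\le1/2$. For $\tanh$, both $\E\phi'^2$ and $q^{-1}\E\phi^2$ decrease strictly in $q$. Hence $A$ is subcritical exactly when $|A|>A_c$. Here $A_c=0$ for $g\le1$, while for $g>1$
\[
A_c^2=q_c-g^2\E\phi(\sqrt{q_c}Y)^2,\qquad g^2\E\phi'(\sqrt{q_c}Y)^2=1 .
\]
The strict Gaussian Poincar\'e inequality shows that this value is positive.

We say that a readout \emph{stores} $\bar x$ with constants $(K,\lambda,\delta)$ if $\bar x$ is a fixed point of \eqref{eq:net} and
\[
\|x(0)-\bar x\|\le\delta\quad\Longrightarrow\quad\|x(t)-\bar x\|\le Ke^{-\lambda t}\|x(0)-\bar x\|\quad\text{for all }t\ge0 .
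\]
Since $\|\cdot\|$ is a root mean square, all neurons may be perturbed at once, in any direction.

Given open loop states $\bar x_1,\dots,\bar x_M$ for targets $A_1,\dots,A_M$, our rule takes the least norm solution of
\begin{equation}
\ip v{\bar r_m}=A_m,\qquad \ip v{R'_m\bar x_l}=0,\qquad 1\le m,l\le M.\label{eq:rule}
\end{equation}
The first set of equations is the rule of \cite{RB}. The second says that, to first order, the output ignores a push of any stored state in the direction of any stored state. Derivative constraints have been used in training before \cite{Simard,Pollock}. The point here is that these $M^2$ constraints suffice in dimension $N$.

\begin{theorem}\label{th:rule}
Let $A_1,\dots,A_M$ be distinct subcritical targets, with distinct absolute values if $\phi=\tanh$. There are $B,K,\lambda,\delta>0$, independent of $N$, for which the following holds w.h.p. Equation \eqref{eq:fp} has solutions $\bar x_m$ with $A=A_m$ such that \eqref{eq:rule} is solvable. Its least norm solution satisfies $\|v\|\le B$ and stores every $\bar x_m$ with constants $(K,\lambda,\delta)$.
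\end{theorem}

The states $\bar x_m$ are found by iterating \eqref{eq:fp} a fixed number of times and then letting the open loop network relax. For $\tanh$, storing $\bar x$ also stores $-\bar x$, so the condition on absolute values loses nothing.

\begin{theorem}\label{th:no}
Let $\phi=\tanh$, $g>1$ and $0\le A_*<A_c$. There is $c>0$ such that w.h.p., simultaneously for all $|A|\le A_*$, all solutions $\bar x$ of \eqref{eq:fp} and all $v\in\R^N$,
\[
\sup_{t\ge0}\|e^{t(JR'-I)}\|\ge e^{cN}.
\]
\end{theorem}

The readout in Theorem~\ref{th:no} may have any size and any dependence on $W$ and $w$. By linearization, storing $\bar x$ with constant $K$ bounds the supremum by $K$. The two theorems therefore give a dichotomy for $\tanh$ networks and targets with $|A_m|\ne A_c$. Either rule \eqref{eq:rule} stores them all with constants independent of $N$, or every readout needs an exponentially large $K$.

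\paragraph*{Dynamics near the stored targets}

The open loop gain at the $m$-th target and frequency $\omega$ is the value at $\mu=1+i\omega$ of
\[
G_m(\mu)=\ip v{R'_m(\mu-WR'_m)^{-1}w}.
\]
Since $\det(\mu-JR'_m)=(1-G_m(\mu))\det(\mu-WR'_m)$, this function determines the eigenvalues created by training. Let $\rho_m$ be the value of $\rho$ in \eqref{eq:sub} for $A_m$. We prove the following extension of Theorem~\ref{th:rule}.

\begin{theorem}\label{th:assign}
Take targets as in Theorem~\ref{th:rule} and $\varepsilon>0$. Let $P_1,\dots,P_M$ be real polynomials with $P_m(0)=0$ and $P_m(1/\mu)\ne1$ for $\operatorname{Re}\mu\ge1$. There are $B,K,\lambda,\delta>0$ such that w.h.p. some readout with $\|v\|\le B$ stores states $\bar x_m$ with outputs $A_m$ and constants $(K,\lambda,\delta)$. Moreover, for $|\mu|\ge\rho_m+\varepsilon$ the matrix $\mu-WR'_m$ is invertible and
\[
|G_m(\mu)-P_m(1/\mu)|\le\varepsilon .
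\]
If all $P_m$ vanish, the least norm solution of \eqref{eq:rule} is such a readout.
\end{theorem}

For example, take $1-P_m(1/\mu)=\prod_j(1-\mu_j/\mu)$, where the $\mu_j$ are closed under conjugation, $|\mu_j|>\rho_m$ and $\operatorname{Re}\mu_j<1$. By Rouch\'e's theorem, for small $\varepsilon$ the Jacobian has eigenvalues near the points $\mu_j-1$, and no others outside the slightly enlarged open loop disk. Each target can thus have its own resonances, or none. Placing outliers through overlaps of the readout with powers of $W$ was described at the origin in \cite{Schuessler}. Here it is done at several nonlinear states at once.

We use the following Gaussian conditioning fact \cite{Bolthausen,Bayati}. Suppose that $a_1,\dots,a_k$ are chosen in turn. Each may depend on $w$, on auxiliary independent standard Gaussian vectors, and on the earlier products $Wa_j$. Let $e_j$ be their Gram--Schmidt basis, completed arbitrarily if they are dependent, and let $\Pi$ project onto its span. Then the $We_j/g$ are standard Gaussian vectors, independent of each other, of $w$ and of the auxiliary vectors. Given all of these, $W(I-\Pi)$ has the same law as it would for a fresh Gaussian matrix.

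It is convenient to describe the limit $N\to\infty$ on one probability space. Let $\cH=\R w\oplus\cH_0\oplus\cH_1$ be a separable Hilbert space of centered jointly Gaussian variables, with $w$ standard normal and $\cH_0,\cH_1$ infinite dimensional. Let $L^2$ be the space of square integrable functions of $\cH$, with $\ip ab=\E ab$. Fix $\sW:L^2\to\cH_1$ such that $\sW/g$ is a linear isometry.

Consider fixed finite expressions built from $w$ and auxiliary Gaussian vectors, using products with $W$ and polynomially bounded coordinatewise functions. Reading $W$ as $\sW$, and the auxiliary vectors as orthonormal elements of $\cH_0$, turns each expression into an element of $L^2$. \emph{State evolution} \cite[Theorem 5.4]{Yang} says that inner products of such expressions in $\R^N$ converge in probability to their inner products in $L^2$.

For a subcritical target and an auxiliary $\zeta$, define
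\begin{equation}
x^0=Aw+\sqrt{q-A^2}\,\zeta,\qquad x^{j+1}=Aw+\sW\phi(x^j).\label{eq:iter}
\end{equation}
Every iterate has variance $q$. For $y,y'\in\cH$ of variance $q$, Hermite expansion and the inequality $1-c^k\le k(1-c)$ on $[-1,1]$ give $g\|\phi(y)-\phi(y')\|\le\rho\|y-y'\|$. Hence the iterates converge to some $x\in\cH$ with $x=Aw+\sW\phi(x)$. We write $x_m$ for the limit belonging to $A_m$.

\begin{lemma}\label{le:ind}
Let $y_1,\dots,y_k\in\cH$ be nonzero and pairwise non-proportional. If $\sum_j[c_j\phi(y_j)+\phi'(y_j)\xi_j]=0$ with $c_j\in\R$ and $\xi_j\in\cH$, then all $c_j$ and $\xi_j$ vanish.
\end{lemma}
\begin{proof}
Regard the $y_j$ and $\xi_j$ as linear forms on a finite dimensional space, where the identity holds in the sense of distributions. For $j>1$ choose a direction $u_j$ with $y_j(u_j)=0$ and $y_1(u_j)=1$. Then $\partial_{u_j}^2$ annihilates the $j$-th term. Applying the product of these operators, of order $p=2k-2$, leaves
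\[
\phi^{(p+1)}(y_1)\,\xi_1+c'\phi^{(p)}(y_1)=0
\]
for a constant $c'$. Differentiate in any direction annihilated by $y_1$. As $\phi$ is not a polynomial, we get $\xi_1=by_1$ for some $b$. It follows that $c_1\phi(t)+bt\phi'(t)$ is a polynomial.

For $\tanh$ this function is bounded and odd, hence zero, and letting $t\to\infty$ gives $c_1=b=0$. In the threshold-linear case it vanishes for $t<\theta$, so $c_1(t-\theta)+bt\equiv0$. Since $\theta\ne0$, again $c_1=b=0$. The other indices are treated alike.
\end{proof}

The lemma applies to $x_1,\dots,x_M$. Indeed, $x_m=cx_l$ implies $A_m=cA_l$ and $\phi(ct)\equiv c\phi(t)$. This forces $c=\pm1$ for $\tanh$ and $c=1$ for threshold-linear units, which we have excluded. In particular the $\phi(x_m)$, and hence the $x_m$, are linearly independent.

Fix one target and put $\cT\xi=\sW(\phi'(x)\xi)$ for $\xi\in\cH$. The part of $\xi$ orthogonal to $x$ is independent of $x$, so
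\[
\|\cT\xi\|^2\le\rho^2\|\xi\|^2+C\ip x\xi^2,\qquad \ip x{\cT\xi}=\beta_1\ip x\xi,\qquad \beta_1=g^2q^{-1}\E[x\phi(x)\phi'(x)].
\]
Gaussian integration by parts gives $0\le\beta_1=g^2\E(\phi\phi')'\le\rho^2$ for both nonlinearities. Iterating the two relations yields
\begin{equation}
\|\cT^k\|\le C\rho^k.\label{eq:T}
\end{equation}

Let $\mathcal C\xi$ be the orthogonal projection of $\phi'(x)\xi$ onto $\cH$. The operator $\mathcal C$ is a positive scalar on $\R x$ and another on $x^\perp$, so it is invertible. Define $\ell_0=w$ and $\ell_{k+1}=g^{-2}\sW\mathcal C^{-1}\ell_k$. Then $\ip{\ell_{k+1}}{\cT\xi}=\ip{\ell_k}\xi$. Also $w\perp\cH_1$, so $\ip{\ell_k}{\cT^jw}=\delta_{jk}$. For the $m$-th target write $P_m(u)=\sum_{k\ge0}p_{mk}u^{k+1}$ and put $\ell^{(m)}=\sum_kp_{mk}\ell_k$.

Let $\mathcal E$ be the span of all the $x_m$ and $\ell^{(m)}$. By Lemma~\ref{le:ind}, the finite linear system
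\begin{equation}
\ip{v_\infty}{\phi(x_m)}=A_m,\qquad \ip{v_\infty}{\phi'(x_m)\xi}=\ip{\ell^{(m)}}\xi\quad(\xi\in\mathcal E)\label{eq:vinf}
\end{equation}
is solvable. Its least norm solution has the form $v_\infty=\sum_m[c_m\phi(x_m)+\phi'(x_m)\xi_m]$ with $\xi_m\in\mathcal E$.

Now $v_\infty$ is a function of $\mathcal E$ alone. If $\xi\in\cH$ is orthogonal to $\mathcal E$, it is independent of $\mathcal E$, and both sides of the second equation vanish. That equation therefore holds for \emph{all} $\xi\in\cH$. In particular,
\begin{equation}
\ip{v_\infty}{\phi'(x_m)\cT_m^kw}=p_{mk}\qquad\text{for every }k\ge0.\label{eq:markov}
\end{equation}
When all $P_m$ vanish, \eqref{eq:vinf} is the limiting form of \eqref{eq:rule}.

\paragraph*{Robustness at finite size}

Let $\hat x_m\in\R^N$ be the $n$-th iterate of \eqref{eq:iter}, computed with $W$. Let $\hat v\in\R^N$ be the expression for $v_\infty$ with $x_m$ replaced by $\hat x_m$ and $\sW$ by $W$, keeping all scalar coefficients. In this section $o(1)$ is a quantity that w.h.p. is at most $\varepsilon_n$, where $\varepsilon_n\to0$ as $n\to\infty$. Constants do not depend on $n$ or $N$, and $n$ is fixed large at the end.

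As $n\to\infty$ we have $\phi'(x^n)\to\phi'(x)$ in $L^4$. Thus the expressions above converge in $L^2$, and $\cT$ formed with $x^n$ converges to $\cT$ in norm. We fix a target, omit its index, and put $D=\operatorname{diag}\phi'(\hat x)$.

We need one result from free probability. Let $\tilde W$ have the law of $W$ and be independent of a diagonal matrix $D$ with entries $d_i\in[0,1]$, where $g\|d\|\to\rho>0$. Then for each fixed $k\ge1$ and $\epsilon>0$, w.h.p.
\begin{equation}
\|(\tilde WD)^k\|\le2g(k+1)\rho^{k-1}+\epsilon.\label{eq:free}
\end{equation}
This is strong asymptotic freeness of GOE and deterministic matrices \cite{Fan}, with $\tilde W$ taken as a block of a GOE matrix. It is combined with the bound $\|a^k\|\le(k+1)\|a\|\,\|a\|_2^{k-1}$ for $R$-diagonal elements \cite{HL}.

\begin{lemma}\label{le:pow}
For each $\rho'>\rho$ there is $C$ such that, for large $n$, w.h.p. $\|(WD)^k\|\le C\rho'^k$ for all $k$.
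\end{lemma}
\begin{proof}
Let $\Pi$ project onto $\phi(x^0),\dots,\phi(x^{n-1})$ in $\R^N$, with orthonormal basis $e_j$. Let $W^\circ$ be an independent copy of $W$. Then $\tilde W=W(I-\Pi)+W^\circ\Pi$ is Gaussian and independent of $D$, and
\[
(WD)^k=(\tilde WD)^k+\sum_{j<k}(WD)^{k-1-j}(W-W^\circ)\Pi D(\tilde WD)^j .
\]
The range of $(W-W^\circ)\Pi$ lies in the span of the $W\phi(x^j)$ and the $W^\circ e_j/g$. The latter are auxiliary Gaussian vectors.

These $2n$ vectors have a nonsingular limiting Gram matrix. To see this, note that the iterates in $\cH$ have the same $w$ component, so proportional iterates are equal. By Lemma~\ref{le:ind}, equality of two iterates would pass to their predecessors and eventually to $x^0$. But only $x^0$ has a component in $\cH_0$. So the iterates are pairwise non-proportional, and the $\phi(x^j)$ are linearly independent.

State evolution and \eqref{eq:T} now bound the norm of $(WD)^i$ on this span by $C\rho^i+o(1)$. With \eqref{eq:free} we get $\|(WD)^k\|\le C(k+1)^2\rho^k+o(1)$ for each fixed $k$. Choose one $k$ for which this is below $\rho'^k$, and use submultiplicativity.
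\end{proof}

A linear bound does not yet give a basin of fixed radius. A small perturbation can change a few slopes by an amount of order one, which is not small in operator norm. Call a diagonal matrix $\Delta$ \emph{$\alpha$-small} if $|\Delta_{ii}|\le1$ for all $i$, and $|\Delta_{ii}|\le\alpha$ for all but $\alpha N$ indices.

For every $\alpha$ there is $\delta>0$ such that w.h.p.
\begin{equation}
\|y-\hat x\|,\ \|y'-\hat x\|\le\delta\quad\Longrightarrow\quad\phi(y)-\phi(y')=(D+\Delta)(y-y')\ \text{ with $\Delta$ $\alpha$-small}.\label{eq:slope}
\end{equation}
Likewise $\operatorname{diag}\phi'(y)-D$ is $\alpha$-small. Indeed, outside a fraction $2\delta^2/\eta^2$ of the indices, both $y_i$ and $y_i'$ lie within $\eta$ of $\hat x_i$. For $\tanh$ this gives $|\Delta_{ii}|\le\eta$. For threshold-linear units it gives $\Delta_{ii}=0$ unless $|\hat x_i-\theta|\le\eta$, which occurs for a fraction $O(\eta)$ of the indices.

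We also use delocalization. For $t>0$ there are $\alpha,c>0$ such that, for any fixed $k$ and large $N$, with probability at least $1-e^{-cN}$ every $\xi$ in the span of $k$ independent standard Gaussian vectors satisfies
\begin{equation}
\|\Pi_S\xi\|\le t\|\xi\|\qquad\text{for all }|S|\le\alpha N.\label{eq:deloc}
\end{equation}
Here $\Pi_S$ keeps the coordinates in $S$. For the proof, the $N\times k$ Gaussian matrix has least singular value at least $\sqrt N/2$, except with exponentially small probability. Its restriction to the rows in $S$ has norm at most $\sqrt{\alpha N}+\sqrt k+t\sqrt N/4$, except with probability $e^{-t^2N/32}$. Take a union bound over $S$. Neither $\alpha$ nor $c$ depends on $k$.

\begin{lemma}\label{le:sparse}
Given $k,B$ and $t>0$, there is $\alpha>0$ such that w.h.p. $\|\Delta(JD)^kJ\Delta'\|\le t$ for all $\|v\|\le B$ and all $\alpha$-small $\Delta,\Delta'$.
\end{lemma}
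\begin{proof}
Fix a deterministic vector $b$. For every $v$, the vector $(JD)^kJb$ lies in the span of $(WD)^jw$ and $(WD)^jWb$, $j\le k$. Append these products to those defining $\hat x$. By Gaussian conditioning, that span lies in the span of a fixed number of independent standard Gaussian vectors, so \eqref{eq:deloc} applies. Since $\|J\|\le3g+2B$, we get $\|\Pi_S(JD)^kJb\|\le t\|b\|/4$ for all sufficiently small $|S|/N$. The failure probability of \eqref{eq:deloc} is $e^{-cN}$, with $c$ independent of $n$.

Let $b$ range over $\frac12$-nets of the unit spheres supported on sets $S'$ of size $\lfloor\alpha N\rfloor$. For small $\alpha$ there are at most $e^{cN/2}$ such points. Hence $\|\Pi_S(JD)^kJ\Pi_{S'}\|\le t/2$ for all $|S|,|S'|\le\alpha N$. The entries of $\Delta,\Delta'$ outside their exceptional sets contribute $O(\alpha)$.
\end{proof}

\begin{lemma}\label{le:gain}
Given $B,K,\lambda$, there are $\alpha,K'>0$ such that the following holds w.h.p. for every $\|v\|\le B$ satisfying $\|e^{t(JD-I)}\|\le Ke^{-\lambda t}$ for all $t\ge0$. If $\Delta(t)$ is $\alpha$-small and $\dot y=-y+J(D+\Delta(t))y+b$ with $b$ constant, then
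\[
\|y(t)\|\le K'\big(e^{-\lambda t/2}\|y(0)\|+\|b\|\big).
\]
\end{lemma}
\begin{proof}
Put $U(t)=e^{t(JD-I)}$. Let $\kappa(t)$ be the supremum of $\|\Delta_2U(t)J\Delta_1\|$ over $\sqrt\alpha$-small $\Delta_1,\Delta_2$. It is at most $Ce^{-\lambda t}$. By Lemma~\ref{le:sparse}, applied to a truncated exponential series, it is uniformly small on any bounded interval when $\alpha$ is small. Choose $\alpha$ so that $\int_0^\infty e^{\lambda t/2}\kappa(t)\,dt\le\frac12$.

Factor $\Delta=\Delta_1\Delta_2$ with $\Delta_2=|\Delta|^{1/2}$, and put $u=\Delta_2y$. Then
\[
y(t)=U(t)y(0)+\int_0^tU(t-t')\,[b+J\Delta_1(t')u(t')]\,dt'.
\]
By linearity we may treat $b=0$ and $y(0)=0$ separately. In the first case, multiply by $\Delta_2(t)$ and let $u^*$ be the supremum of $e^{\lambda t/2}\|u(t)\|$ on a finite interval. This gives $u^*\le K\|y(0)\|+u^*/2$, and substituting back bounds $y$. The second case is the same without the exponential weight.
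\end{proof}

\begin{proof}[Proof of Theorems \ref{th:rule} and \ref{th:assign}]
\emph{Exact states.} By Lemma~\ref{le:pow} with $\rho'<1$, the hypothesis of Lemma~\ref{le:gain} holds for $v=0$. The residual of $\hat x$ in \eqref{eq:fp} is $o(1)$. By \eqref{eq:slope}, Lemma~\ref{le:gain} and continuity, the open loop trajectory $x(t)$ started at $\hat x$ stays within $o(1)$ of $\hat x$. Applied to $x(t+h)-x(t)$ for $0\le h\le1$, the same lemma shows that it converges. Its limit $\bar x$ solves \eqref{eq:fp}, and $\|\bar x-\hat x\|=o(1)$.

\emph{Exact readout.} For each fixed $\alpha$ and large $n$, the matrix $R'_m-D_m$ is $\alpha$-small. So \eqref{eq:deloc} gives $\|R'_m\bar x_l-D_m\hat x_l\|=o(1)$. Therefore the Gram matrix of the vectors $\bar r_m$ and $R'_m\bar x_l$ is within $o(1)$ of its counterpart in $L^2$, which is nonsingular by Lemma~\ref{le:ind}.

If all $P_m$ vanish, it follows that the least norm solution $v$ of \eqref{eq:rule} exists and $\|v-\hat v\|=o(1)$. In general, obtain $v$ by adding to $\hat v$ an $o(1)$ combination of the $\bar r_m$ that makes every output exact. In both cases $\|v\|\le B:=\|v_\infty\|+1$.

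\emph{Stability.} Fix $\rho'>\rho$. State evolution, \eqref{eq:markov} and Lemma~\ref{le:pow} give, uniformly for $|\mu|\ge\rho'$,
\[
\hat G(\mu):=\ip v{D(\mu-WD)^{-1}w}=\sum_{k\ge0}\mu^{-k-1}\ip v{D(WD)^kw}=P(1/\mu)+o(1).
\]
For small $\lambda>0$, the function $1-P(1/\mu)$ is bounded away from zero on $\operatorname{Re}\mu\ge1-\lambda$, and we may take $\rho'<1-\lambda$. The rank one resolvent formula then bounds $(\mu-JD)^{-1}$ on that half-plane. Since $\|JD\|\le3g+2B$, a contour integral gives $\|e^{t(JD-I)}\|\le Ke^{-\lambda t}$. Apply \eqref{eq:slope} and Lemma~\ref{le:gain} to $x(t)-\bar x$. This proves that $\bar x$ is stored, after adjusting the constants.

\emph{The gain at $\bar x$.} Take $\rho'=\rho+\varepsilon$ and factor $\Delta=R'-D=\Delta_1\Delta_2$ as above. Lemmas~\ref{le:pow} and \ref{le:sparse} give $\|\Delta_2(\mu-WD)^{-1}W\Delta_1\|\le\frac12$ for $|\mu|\ge\rho'$ and large $n$. Hence $(\mu-WR')^{-1}$ exists and is bounded there.

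Up to a uniformly small tail, $\hat X=(\mu-WD)^{-1}w$ is a combination of finitely many vectors $(WD)^kw$. So $\|\Delta\hat X\|=o(1)$ by \eqref{eq:deloc}. The resolvent identity now gives $G=\hat G+o(1)$. Taking $n$ large for all $M$ targets completes the proof.
\end{proof}

\paragraph*{Targets beyond the threshold}

We turn to Theorem~\ref{th:no}. Linear systems with many unstable modes are known to be costly to control through few inputs \cite{Freudenberg,Grigoriev,Summers}. The difficulty here is that \eqref{eq:fp} can have exponentially many solutions \cite{Wainrib,Stubenrauch}, with slopes correlated with $W$. A learning rule could select an exceptional one, so we must control them all.

From now on $\phi=\tanh$, and $o(1)$ refers to $N\to\infty$. Every solution with $|A|\le A_*$ satisfies $\|\bar x\|\le Q:=3g+2A_*$. For $x\in\R^N$ put $d_j=\phi'(x_j)$, $D(x)=\operatorname{diag}(d_j)$ and $\rho(x)=g\|d\|\le g$. Singular values $\sigma_j$ are listed in decreasing order.

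Let $X$ have independent centered Gaussian entries, of variance $\tau_j/N$ in column $j$. Distinct principal minors of $X$ are orthogonal, so for real $\mu$
\begin{equation}
\E\det(\mu-X)^2=\sum_{k=0}^N\mu^{2(N-k)}\,k!\,N^{-k}\,\mathrm e_k(\tau),\label{eq:moment}
\end{equation}
where $\mathrm e_k$ is the elementary symmetric polynomial. Write $Z(\mu,x)$ for this moment when $X=WD(x)$ and $x$ is deterministic. Counting ordered tuples gives $(\sum\tau_j-k\max\tau_j)_+^k\le k!\,\mathrm e_k(\tau)\le(\sum\tau_j)^k$. Hence, for $\mu>0$,
\begin{equation}
\mu^{2N}\le Z(\mu,x)\le(N+1)\max(\mu,\rho(x))^{2N}.\label{eq:Z}
\end{equation}
If $\rho(x)^2\ge1+3\kappa$ with $\kappa>0$, and $\mu_0^2=1+\kappa$, the term $k=\lfloor\kappa N/g^2\rfloor$ gives
\begin{equation}
Z(\mu_0,x)\ge\mu_0^{2N}e^{2c_1N},\qquad c_1=c_1(\kappa,g)>0.\label{eq:Zlow}
\end{equation}

To pass from moments to samples we regularize determinants, as in \cite{BBM}. Put $V_\eta(T)=\det(T^TT+\eta^2)^{1/2}$. Let $T$ be $\mu-WD(x)$ or a subset of its columns. Then $\log V_\eta(T)$ is $g/(2\eta)$-Lipschitz in the standardized entries of $W$. Gaussian concentration gives, for fixed $\eta,\beta>0$,
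\begin{equation}
\mathbb P\big(|\log V_\eta-\E\log V_\eta|>\beta N\big)\le2e^{-cN^2},\qquad 0\le\log\E V_\eta^2-2\E\log V_\eta\le C.\label{eq:conc}
\end{equation}

\begin{lemma}\label{le:up}
For $\mu,\beta>0$ there is $\eta>0$ such that w.h.p., for all $x$,
\[
\log V_\eta(\mu-WD(x))\le N\big[\log\max(\mu,\rho(x))+\beta\big].
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ have independent $\mathcal N(0,1/N)$ entries. For a deterministic square $T$ with singular values $\sigma_j$, orthogonal invariance and expansion in minors give
\[
\E\det(T+a\Gamma)^2=\sum_kk!\,(a^2/N)^k\,\mathrm e_{N-k}(\sigma^2).
\]
Also $V_{a^2}(T)^2=\sum_ka^{4k}\mathrm e_{N-k}(\sigma^2)$, and $(a^2N)^k/k!\le e^{a^2N}$. Taking $T=\mu-WD(x)$ and using \eqref{eq:moment}, we find
\[
\E V_{a^2}^2\le e^{a^2N}(N+1)\max(\mu^2,\rho(x)^2+a^2)^N .
\]
Choose $a$ small and put $\eta=a^2$. Apply \eqref{eq:conc} on a grid of fixed small mesh in $d\in[0,1]^N$, which has $e^{O(N)}$ points. Between grid points, $N^{-1}\log V_\eta$ changes by at most $3g/(2\eta)$ times the mesh.
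\end{proof}

The next lemma excludes exceptional fixed points with small slopes. Its proof is a smoothed Kac--Rice count. The unsmoothed expected count was studied in \cite{Stubenrauch}.

\begin{lemma}\label{le:branch}
There is $\kappa>0$ such that w.h.p. every solution of \eqref{eq:fp} with $|A|\le A_*$ has $\rho(\bar x)^2\ge1+4\kappa$.
\end{lemma}
\begin{proof}
The function $q-g^2\E\phi(\sqrt qY)^2$ is at least $A_c^2$ for $q\ge q_c$. By continuity there is $b>0$, with $1+b<g^2$, such that every $q>0$ and $|A|\le A_*$ satisfy
\begin{equation}
g^2\E\phi'(\sqrt qY)^2\ge1+3b\quad\text{or}\quad q-A^2-g^2\E\phi(\sqrt qY)^2\ge3b.\label{eq:alt}
\end{equation}
Let $\gamma_q$ be the density of $\mathcal N(0,qI)$ on $\R^N$, and let $r=1/N$. Define
\[
F_A(x)=W\phi(x)+Aw-x,\qquad \mathcal S=\{\|x\|\le Q+1,\ \rho(x)^2\le1+b\},\qquad I_A=\int_{\mathcal S}\gamma_{r^2}(F_A(x))\,dx .
\]
Then $\E I_A=\int_{\mathcal S}\gamma_{q(x)}(x)\,dx$, where $q(x)=A^2+g^2\|\phi(x)\|^2+r^2$. On $\mathcal S$, the value $q(x)$ lies between two positive constants, because $\|\phi'(x)\|^2\ge1-2\|\phi(x)\|^2$. Rounding it to a multiple of $1/N$ changes the density by a bounded factor.

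Thus $\E I_A$ is bounded by a constant times a sum of $O(N)$ probabilities. Each is the probability, for $x\sim\gamma_q$, that $\rho(x)^2\le1+b$ and $|A^2+g^2\|\phi(x)\|^2-q|\le b$. By \eqref{eq:alt} and Hoeffding's inequality, $\E I_A\le e^{-2c_0N}$ for some $c_0>0$. So w.h.p. $I_A\le e^{-c_0N}$ for all $A$ on a grid of mesh $N^{-2}$ in $[-A_*,A_*]$.

Choose $\kappa=\min(b,c_0)/8$ and suppose a solution has $\rho(\bar x)^2<1+4\kappa$. Take the grid point $A$ nearest its output, and put $T=I-WD(\bar x)$. Lemma~\ref{le:up} provides $\eta$ with $V_\eta(T)\le e^{c_0N/2}$. Substitute
\[
x=\bar x+r(T^TT+\eta^2)^{-1/2}y,\qquad\|y\|\le2 .
\]
These points lie in $\mathcal S$. The Taylor remainder of $F_A$ has norm $O(\sqrt Nr^2)=o(r)$, so $\|F_A(x)\|\le r(\|y\|+o(1))$. The substitution has Jacobian $r^N/V_\eta(T)$. Hence $I_A\ge e^{-o(N)}/V_\eta(T)$, a contradiction.
\end{proof}

We also need a lower bound whose failure probability beats any exponential count of fixed points. This is possible after discarding a bounded number of singular values.

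\begin{lemma}\label{le:low}
Given $\mu,\beta,\Lambda>0$, the following holds for every sufficiently large fixed multiple $k$ of $4$ and all large $N$. For each deterministic $x$ with $\|x\|\le Q+1$, with probability at least $1-e^{-\Lambda N}$,
\[
\prod_{j\le N-k}\sigma_j(\mu-WD(x))\ge e^{-\beta N}Z(\mu,x)^{1/2}.
\]
\end{lemma}
\begin{proof}
Distances in this proof are Euclidean. Order the columns of $T=\mu-WD(x)$ by increasing $|x_j|$. Let $h=\lfloor\delta N\rfloor$, with $\delta$ small, and let $T'$ consist of the first $N-h$ columns. On these columns $d_j\ge d_*(\delta)>0$.

Given the other columns of $T'$, the squared distance of one column from their span stochastically dominates $d_*^2\chi_h^2/N$. Recall that $\mathbb P(\chi_h^2\le th)\le(et)^{h/2}$ for $t<1$. So all these squared distances exceed a constant $c_2(\delta,\Lambda)>0$, except with probability $e^{-(\Lambda+1)N}$. The sum of their reciprocals is $\operatorname{tr}(T'^TT')^{-1}$ \cite{TaoVu}. Therefore $V_\eta(T')^2\le e^{\eta^2N/c_2}V_0(T')^2$.

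Choose $\eta$ small. By \eqref{eq:conc}, outside a further event of probability $2e^{-cN^2}$,
\[
V_0(T')^2\ge e^{-\beta N/2}\,\E V_0(T')^2\ge e^{-\beta N/2}(\mu^2+g^2)^{-h}Z(\mu,x).
\]
The last step uses Hadamard's inequality and independence of the columns.

Now append the remaining columns, except the last $k$. Given its predecessors, each has squared distance from their span dominating $d^2\chi_j^2/N$, where $d$ is its slope and $j=h,h-1,\dots,k+1$. Since $\phi'(t)\ge e^{-2|t|}$, the product of these $d^2$ is at least $e^{-4(Q+1)\sqrt\delta N}$. With $p=k/4$ and $j>k$ we have $\E(\chi_j^2/N)^{-p}\le(2N/j)^p$. Markov's inequality with successive conditioning then gives
\[
\mathbb P\Big(\prod\frac{\text{distance}^2}{d^2}\le e^{-\beta N/2}\Big)\le\exp\{-pN[\beta/2-\delta\log(2e/\delta)]\}.
\]
Choose $\delta$ so that the bracket is positive and $\delta\log(\mu^2+g^2)+4(Q+1)\sqrt\delta\le\beta$. Then take $p$ large. The volume spanned by the first $N-k$ columns is now at least $e^{-\beta N}Z^{1/2}$, and it is at most the product of the top $N-k$ singular values.
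\end{proof}

\begin{proof}[Proof of Theorem \ref{th:no}]
Take $\kappa$ from Lemma~\ref{le:branch}, and $\mu_0,c_1$ from \eqref{eq:Zlow}.

\emph{An analytic obstruction.} Consider functions $f$ that are holomorphic on $\operatorname{Re}\mu>1$, real on the real axis, and satisfy $\operatorname{Re}f\le\log(1+3g)$. There are $0<\beta<c_1/6$ and a finite set $\Sigma\subset[g,g+1]$ such that
\begin{equation}
|f|\le3\beta\text{ on }\Sigma\quad\Longrightarrow\quad f(\mu_0)<c_1/2.\label{eq:montel}
\end{equation}
Otherwise let $\beta\to0$ and let $\Sigma$ increase to a dense set. Montel's theorem would give a limit that vanishes on $[g,g+1]$ but not at $\mu_0$.

\emph{Counting approximate fixed points.} Let $0<\epsilon\le1$ and $r=e^{-2\epsilon N}$. Round a solution and its output to $x\in r\mathbb Z^N$ and $A\in r\mathbb Z$. The rounded pair satisfies
\begin{equation}
\|x\|\le Q+1,\qquad |A|\le A_*+1,\qquad\|F_A(x)\|\le C_0r.\label{eq:approx}
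\end{equation}
For a fixed pair, $F_A(x)+x$ is a centered isotropic Gaussian vector. Whatever its variance, its density at $y$ is at most $(2\pi e\|y\|^2)^{-N/2}$. So if $\|x\|\ge2C_0r$, the last inequality in \eqref{eq:approx} has probability at most $(Cr/\|x\|)^N$.

For $R\ge r$, there are at most $(CR/r)^N$ lattice points with $\|x\|\le R$. Sum over the $O(N)$ dyadic shells, the central ball and the $O(1/r)$ values of $A$. The expected number of pairs satisfying \eqref{eq:approx} is at most $e^{C_1N}$, with $C_1$ independent of $\epsilon$.

Let $W^\circ$ be an independent copy of $W$. For each $x$, let $\Pi$ project onto $\phi(x)$ and put $\tilde W=W(I-\Pi)+W^\circ\Pi$. This matrix is Gaussian and independent of $F_A(x)$. It differs from $W$ by rank at most one, and w.h.p. $\|\tilde W\|\le6g$ for all $x$.

Choose $k$ in Lemma~\ref{le:low} for $\Lambda=C_1+1$ and all $\mu\in\Sigma\cup\{\mu_0\}$. Then set $\epsilon=\min(1,\beta/(k+4))$. By a union bound, w.h.p. the conclusion of that lemma holds for $\mu-\tilde WD(x)$ at every pair satisfying \eqref{eq:approx}, for all these $\mu$.

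\emph{The contradiction.} Suppose that for some solution and some $v$, the matrix $L=JR'$ satisfies $\sup_t\|e^{t(L-I)}\|\le e^{\epsilon N}$. Then $L$ has no eigenvalue with real part above one. Taking the Laplace transform gives
\begin{equation}
\sigma_N(\mu-L)\ge(\mu-1)e^{-\epsilon N}\qquad(\mu>1).\label{eq:smin}
\end{equation}
The function
\[
f(\mu)=\frac1N\log\frac{\det(\mu-L)}{(1+\|L\|)\,\mu^N}
\]
is holomorphic on $\operatorname{Re}\mu>1$ and real on the real axis.

Since $L-WR'$ has rank at most one, $\sigma_j(\mu-L)\le\sigma_{j-1}(\mu-WR')$ for $j\ge2$. Also $\sigma_1(\mu-L)\le|\mu|(1+\|L\|)$. These bounds give $\operatorname{Re}f\le\log(1+3g)$. With Lemma~\ref{le:up} they also give $f\le\beta+o(1)$ on $\Sigma$, because $\rho(\bar x)\le g\le\mu$ there.

For a lower bound, take $\mu\in\Sigma\cup\{\mu_0\}$ and let $x$ be the rounded state. The matrices $\mu-L$ and $\mu-\tilde WD(x)$ differ by a matrix of rank at most two plus one of norm $O(r)$. By \eqref{eq:smin}, $r$ is exponentially smaller than every singular value of $\mu-L$. Hence
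\[
\sigma_{j+2}(\mu-\tilde WD(x))\le(1+1/N)\,\sigma_j(\mu-L).
\]
Use this for $2\le j\le N-k-2$, noting that the three largest singular values of $\mu-\tilde WD(x)$ are bounded. Use \eqref{eq:smin} for the last $k+2$ singular values of $\mu-L$. For the first, use
\[
\sigma_1(\mu-L)\ge\max\big(\|L\|-\mu,\ (\mu-1)e^{-\epsilon N}\big)\ge C^{-1}(1+\|L\|)e^{-\epsilon N}.
\]
Multiplying these bounds and applying Lemma~\ref{le:low}, we obtain for large $N$
\[
\det(\mu-L)\ge(1+\|L\|)\,e^{-2\beta N}Z(\mu,x)^{1/2}.
\]
By \eqref{eq:Z}, $f\ge-2\beta$ on $\Sigma$. By Lemma~\ref{le:branch}, $\rho(x)^2\ge1+3\kappa$, so \eqref{eq:Zlow} gives $f(\mu_0)\ge c_1-2\beta>c_1/2$. This contradicts \eqref{eq:montel}, and the theorem holds with $c=\epsilon$.
\end{proof}

At the linear level, the obstruction also applies to readouts that keep adapting, as in FORCE learning \cite{Sussillo}. Consider $\dot y=(WR'-I)y+wu(t)$ at any of these fixed points, with an arbitrary feedback signal $u$. We claim that w.h.p. there is a unit initial perturbation for which every $u$ has cost
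\[
\int_0^\infty(\|y\|^2+u^2)\,dt\ge e^{cN}.
\]
This is immediate if the optimal cost is infinite for some $y(0)$. Otherwise the optimum is attained by a static linear feedback \cite{Sontag}, which has the form $u=\ip v{R'y}$ because $R'$ is invertible. Differentiating $\|y\|^2$ shows that $\sup_t\|y\|^2\le1+C\times\text{cost}$. The claim now follows from Theorem~\ref{th:no}.

In conclusion, for a fixed set of noncritical targets in a large Gaussian $\tanh$ network, the open loop condition $\rho<1$ decides whether robust storage is possible. One explicit least squares rule succeeds whenever it is. The instabilities found in \cite{RB} for threshold-linear units and for multiple targets belong to the plain least squares readout, and can be removed.

Several questions remain. We have not estimated the constants, which may be poor for many or closely spaced targets, and we have not excluded additional attractors. The converse is proved only for $\tanh$. It concerns fixed points of the whole network, so it does not rule out a steady output carried by fluctuating activity \cite{MO18,Kubota}.

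\begin{thebibliography}{99}
\bibitem{Jaeger} H. Jaeger, GMD Report 148, German National Research Center for Information Technology (2001).
\bibitem{Sussillo} D. Sussillo and L. F. Abbott, Neuron \textbf{63}, 544 (2009).
\bibitem{RB} A. Rivkind and O. Barak, Phys. Rev. Lett. \textbf{118}, 258101 (2017); arXiv:1511.05222.
\bibitem{MO19} F. Mastrogiuseppe and S. Ostojic, Neural Comput. \textbf{31}, 1139 (2019).
\bibitem{Schuessler} F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic, and O. Barak, Phys. Rev. Research \textbf{2}, 013111 (2020).
\bibitem{Vaidya} V. Vaidya, arXiv:2609.19288.
\bibitem{Qian} D. Qian and I. Fiete, arXiv:2410.20393.
\bibitem{Simard} P. Simard, B. Victorri, Y. LeCun, and J. Denker, Adv. Neural Inf. Process. Syst. \textbf{4} (1992).
\bibitem{Pollock} E. Pollock and M. Jazayeri, PLoS Comput. Biol. \textbf{16}, e1008128 (2020).
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
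\bibitem{Bayati} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{Yang} G. Yang, Adv. Neural Inf. Process. Syst. \textbf{32} (2019); arXiv:1910.12478.
\bibitem{Fan} Z. Fan, Y. Sun, and Z. Wang, Ann. Statist. \textbf{49}, 1489 (2021).
\bibitem{HL} U. Haagerup and F. Larsen, J. Funct. Anal. \textbf{176}, 331 (2000).
\bibitem{Freudenberg} J. S. Freudenberg and D. P. Looze, IEEE Trans. Autom. Control \textbf{30}, 555 (1985).
\bibitem{Grigoriev} R. O. Grigoriev and A. Handel, arXiv:nlin/0207023.
\bibitem{Summers} T. Summers and J. Ruths, arXiv:1707.04528.
\bibitem{Wainrib} G. Wainrib and J. Touboul, Phys. Rev. Lett. \textbf{110}, 118101 (2013).
\bibitem{Stubenrauch} J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, arXiv:2210.07877.
\bibitem{BBM} G. Ben Arous, P. Bourgade, and B. McKenna, Probab. Math. Phys. \textbf{3}, 731 (2022).
\bibitem{TaoVu} T. Tao, V. Vu, and M. Krishnapur, Ann. Probab. \textbf{38}, 2023 (2010).
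\bibitem{Sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. (Springer, 1998), Chap. 8.
\bibitem{MO18} F. Mastrogiuseppe and S. Ostojic, Neuron \textbf{99}, 609 (2018).
\bibitem{Kubota} T. Kubota, Y. Imai, S. Tsunegi, and K. Nakajima, arXiv:2412.12104.
\end{thebibliography}

\end{document}
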